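# Do the Weights Matter? Cooperative Langevin Sampling with Arbitrary Client Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative sampling draws synthetic data from a mixture of client distributions by running a Langevin algorithm on a weighted average of local scores. The correct weights require densities, which diffusion models do not provide, so surrogates are used. We determine how much damage wrong weights can do.

For log-concave clients, every equilibrium is within $\log(1/J)$, in KL divergence, of the normalized maximum of the client densities, where $J$ is their Jaccard index. This bound is dimension-free and its constant is optimal. For $K$ such clients with pairwise $\chi^2$-divergence at most $\kappa$, the worst-case KL divergence from the mixture is $\Theta(\log(1+\sqrt{K\kappa}))$. Without log-concavity there is a sharp threshold: robustness holds when the negative curvature of the clients is below twice the log-Sobolev constant of the mixture, and can fail completely above it. Finally, the energy-based weights of the Diffusion Federated Dataset framework attain the worst-case rate for two clients, even with exact scores.

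## 1 Introduction

Federated synthetic data generation lets data owners produce a shared dataset while keeping their records local. In the Diffusion Federated Dataset framework (DfD) of Hahn and Lee [1], each client trains its own diffusion model. A server then runs the unadjusted Langevin algorithm (ULA) on a convex combination of the local scores. The combination equals the mixture score when its weights are the posterior probabilities of the clients.

These probabilities are unavailable, and DfD replaces them with a softmax of negative squared noise predictions. Its convergence analysis treats the replacement as exact. That is justified when every noise predictor has the scalar Jacobian postulated in [1, Remark 4.2], but this identity forces the clients to be translates of one isotropic Gaussian. For other clients the weights are generally wrong. Their error depends on the sample, so it need not average out.

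In this work, we ask *what the sampler produces if nothing is assumed about its weights*. We keep the other ingredients of the analysis in [1]: curvature bounds, a log-Sobolev inequality, and bounded $\chi^2$-dissimilarity. Our contributions are as follows.

- For log-concave clients, we bound the error of any weighting rule by the overlap of the client densities, with the optimal constant (Theorem 4.2). We also find the worst-case error for every $K$ and $\kappa$, up to absolute constants (Theorem 4.3).
- For other clients, we locate the exact curvature threshold at which similarity of the clients stops protecting the sampler (Theorem 4.4).
- We solve an instance of DfD with exact noise predictors. Its weights attain the worst-case rate $\kappa^{1/4}$ in total variation. At small noise they can miss two almost identical clients almost entirely (Theorem 5.1).

## 2 Related Works

**Mixtures of Diffusion Models.** Mixture weights have also been obtained from a trained router [2] and from density estimates along the sampling path [3]. Tang et al. [4] give Wasserstein guarantees for routed ODE samplers. We study Langevin samplers and assume no accuracy of the router.

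**Langevin Sampling with Inexact Scores.** Existing guarantees control the drift error uniformly [5], in mean square along the run [6], or through an exponential moment [7]. A small $L^p$ error under the target is not sufficient [8].

Bounds through the score error cannot be dimension-free in our setting. Take the potentials $\|x\|^2/2$ and $\|x\|^2/2+\frac1{2\omega^2}\sum_k\cos(\omega x_k)$, with $\omega^4=Cd/\kappa$ and $\kappa\le1$. These clients are well conditioned, and their $\chi^2$-divergences are at most $\kappa$ for a large constant $C$. Yet their scores differ by order $\sqrt{d\kappa}$ in mean square.

**Closest Techniques.** Our one-step inequality adapts the convex-optimization analysis of ULA by Durmus, Majewski and Miasojedow [9]. The closest robustness result is that of Ehrhardt, Kuger and Schönlieb [10], who allow $\varepsilon$-subgradients in a proximal scheme. Their mechanism anticipates the special case of convex potentials that are *uniformly* close. We allow unbounded differences and nonconvex potentials, and prove matching lower bounds.

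For nonconvex potentials we combine the Moreau-envelope method of Davis and Drusvyatskiy [11] with transport estimates from [12, 13]. Our lower bounds use the idea of a feedback ratchet from statistical physics [14].

## 3 Preliminaries

### 3.1 Clients and Their Dissimilarity

There are $K\ge2$ probability densities $p_i=e^{-V_i}$ on $\mathbb R^d$. The target is $p^*=\sum_iw_ip_i$, where $\sum_iw_i=1$ and $w_{\min}=\min_iw_i>0$.

**Assumption 3.1** (Curvature). Each $V_i$ is $C^1$, and both $V_i+\frac\beta2\|x\|^2$ and $\frac L2\|x\|^2-V_i$ are convex, where $0\le\beta\le L$.

This assumption is in force throughout. The case $\beta=0$ is that of log-concave clients.

**Assumption 3.2** (Bounded dissimilarity of order $\alpha\ge2$). For all $i,j$, we have $\int p_i^\alpha p_j^{1-\alpha}\le1+\kappa$.

For $\alpha=2$ this is the $\chi^2$ condition of [1, Assumption C.6]. A law satisfies LSI($\gamma$) if $\operatorname{Ent}(f^2)\le\frac2\gamma\mathbb E\|\nabla f\|^2$ for all smooth $f$.

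**Definition 3.3** (Envelopes). Let
$$p_+=\max_ip_i,\qquad p_-=\min_ip_i,\qquad M_\pm=\int p_\pm,\qquad \hat p_\pm=p_\pm/M_\pm.$$
The *Jaccard index* of the clients is $J=M_-/M_+$.

For two clients at total variation distance $\tau$, we have $J=(1-\tau)/(1+\tau)$.

We write $\mathrm{KL}(q\|m)=\int q\log(q/m)$ even when $m$ is not normalized. This functional is convex and weakly lower semicontinuous in $q$, and it satisfies the Donsker–Varadhan inequality
$$\int f\,dq\le \mathrm{KL}(q\|m)+\log\int e^fm.\tag{1}$$
We denote the 2-Wasserstein distance by $W$, the laws with finite second moment by $\mathcal P_2$, and the standard Gaussian density by $\varphi$.

### 3.2 Cooperative Sampling with Arbitrary Weights

**Definition 3.4** (Weighted ULA). Let $0<\eta\le1/L$ and $X_0\sim q_0\in\mathcal P_2$. The iterates are
$$X_{n+1}=X_n-\eta\sum_{i=1}^Kg_{n,i}\nabla V_i(X_n)+\sqrt{2\eta}\,Z_n.\tag{2}$$
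Here $g_n$ is any random probability vector, and $Z_n\sim\mathcal N(0,I_d)$ is independent of $(X_n,g_n)$. We write $q_n$ for the law of $X_n$, and $\bar q_T=\frac1T\sum_{n=1}^Tq_n$ for the law at a uniformly random round.

The weights may depend on the whole history and on private information. This covers learned routers, top-$k$ selection and adversarial client dropout.

**Definition 3.5** (Equilibrium). An *equilibrium* is an invariant probability law of
$$dX_t=-\sum_ig_i(X_t)\nabla V_i(X_t)\,dt+\sqrt2\,dB_t,\tag{3}$$
for some locally Lipschitz map $g$ into the probability simplex.

### 3.3 Energy-based Weights

Fix a noise level $\sigma\in(0,1)$. Let $\mu_{i,\sigma}$ be the density of $\sqrt{1-\sigma^2}\,Y+\sigma Z$, where $Y$ follows the data law $\mu_i$ of client $i$ and $Z$ is an independent standard Gaussian. The exact noise predictor is $\epsilon_i=-\sigma\nabla\log\mu_{i,\sigma}$.

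DfD uses the local scores $-\lambda\epsilon_i/\sigma$, which are the scores of $p_i\propto\mu_{i,\sigma}^\lambda$, and the weights
$$g_i(x)\propto w_i\exp\!\big(-\tfrac\lambda2\|\epsilon_i(x)\|^2\big).\tag{4}$$
The choice in [1] is $\lambda=2$. We allow any $\lambda>0$.

## 4 Theoretical Analysis

All proofs are in Appendix A. Throughout, $W_0=W(q_0,\hat p_-)$.

### 4.1 One-step Inequality

The idea is to freeze the realized weights while transporting a sample to a comparison law. The frozen potential keeps its curvature bounds, and at both endpoints it lies between $-\log p_+$ and $-\log p_-$. No two scores are ever compared.

**Lemma 4.1** (Two-envelope inequality). *For every $\nu\in\mathcal P_2$ with $\mathrm{KL}(\nu\|p_-)<\infty$,*
$$2\eta\big[\mathrm{KL}(q_{n+1}\|p_+)-\mathrm{KL}(\nu\|p_-)\big]\le(1+\beta\eta)W^2(q_n,\nu)-W^2(q_{n+1},\nu)+2Ld\eta^2.$$

### 4.2 Log-concave Clients

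**Theorem 4.2** (Jaccard bound). *Let $\beta=0$. For any weights,*
$$\mathrm{KL}(\bar q_T\|\hat p_+)\le\log\frac1J+\frac{W_0^2}{2\eta T}+Ld\eta.$$
*Every equilibrium $q$ satisfies*
$$\mathrm{KL}(q\|\hat p_+)\le\log\frac{\int\max_ip_i}{\int\min_ip_i}.\tag{5}$$
*For every $D>0$, the supremum of the left side of (5), over strongly log-concave families of any size and dimension with $\log(1/J)\le D$, equals $D$.*

For identical clients, the first bound is that of [9]. Arbitrary weights therefore leave the optimization and discretization terms unchanged. They add one term, which involves neither the dimension nor a condition number.

**Theorem 4.3** (Worst-case error under bounded dissimilarity). *Let $\beta=0$, and let Assumption 3.2 hold with $\alpha=2$.*

*(a) For any weights,*
$$\mathrm{KL}(\bar q_T\|p^*)\le6\log(1+\sqrt{K\kappa})+\frac{W_0^2}{\eta T}+2Ld\eta.$$
*Every equilibrium satisfies $\mathrm{KL}(q\|p^*)\le6\log(1+\sqrt{K\kappa})$ and $\mathrm{TV}(q,p^*)\le\sqrt3\,(K\kappa)^{1/4}$.*

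*(b) There is an absolute constant $c>0$ with the following property. For all $K\ge2$, $\kappa>0$ and $w$, some strongly log-concave family satisfying these assumptions has an equilibrium with*
$$\mathrm{KL}(q\|p^*)\ge c\log(1+\sqrt{K\kappa}).$$
*Likewise, some such family has an equilibrium with $\mathrm{TV}(q,p^*)\ge c\min\{1,(K\kappa)^{1/4}\}$.*

Each client alone is within $\sqrt\kappa$ of the mixture in total variation. Switching between clients can thus do much worse than using any one of them.

### 4.3 Beyond Log-concavity

**Theorem 4.4** (Curvature threshold). *Let $\alpha\ge2$ and $\beta,\gamma>0$.*

*(a) Suppose $\beta<\alpha\gamma$, Assumption 3.2 holds, and $p^*$ satisfies LSI($\gamma$). Put $\vartheta=(1-1/\alpha+\gamma/\beta)^{-1}<1$ and $r=2/(1-\vartheta)$. For any weights,*
$$\mathrm{KL}(\bar q_T\|p^*)\le r\Big[(2+w_{\min}^{1-r})\log(1+\sqrt{K\kappa})+\frac{W_0^2}{\eta T}+Ld\eta\Big].$$
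*Every equilibrium obeys this bound without the last two terms.*

*(b) Suppose $\beta>\alpha\gamma$. There are $K$ and $L$ such that the following holds for all $\kappa,\varepsilon>0$. Some $K$ clients on $\mathbb R$ satisfy Assumptions 3.1 and 3.2, their uniform mixture $p^*$ satisfies LSI($\gamma$), and they have an equilibrium with $\mathrm{TV}(q,p^*)\ge1-\varepsilon$.*

Under the $\chi^2$ condition of [1], the threshold is $\beta=2\gamma$. Below it, the error of every rule vanishes as $\kappa\to0$, uniformly in the dimension. Above it, no positive $\kappa$ is small enough.

## 5 The DfD Weights on a Solvable Instance

The preceding lower bounds use specially designed weights. We now show that the rule (4) acts as a ratchet by itself.

### 5.1 Setup

Take two clients with $w_1=w_2=1/2$. Fix $0<\sigma\le1/2$ and $0<\delta\le1/4$, and put
$$a=\sqrt{1-\sigma^2},\qquad R=\sqrt{(d-1)/\lambda},\qquad\omega=\frac1{2\sigma a^2R}.$$
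The data laws are
$$\mu_1=\varphi,\qquad\mu_2\propto\big(1+\delta\cos(\omega\|x\|^2+\theta_d)\big)\varphi,$$
with a phase $\theta_d$ specified in the proof. Both clients use their exact noise predictors at level $\sigma$. Let $q$ be the equilibrium of the weights (4).

### 5.2 Results

**Theorem 5.1** (Bias of energy-based weights). *There are $c,C>0$, depending only on $\lambda$, such that $|\log(p_1/p_2)|\le C\delta$ everywhere and, for $G\sim\mathcal N(0,1)$,*
$$\liminf_{d\to\infty}\mathrm{TV}(q,p^*)\ge\Pr\big(|G|\le c\,\delta/\sigma\big)-C\delta.$$
*If $\delta\le\sigma^2/8$, then also $\frac\lambda2I_d\preceq\nabla^2V_i\preceq\frac{3\lambda}2I_d$.*

**Well-conditioned Clients.** For $\delta=\sigma^2/8$ and small $\sigma$, the dissimilarity is $\kappa=O(\sigma^4)$ and the error is $\Omega(\sigma)$. The DfD weights therefore attain the rate $\kappa^{1/4}$ of Theorem 4.3.

**Small Noise.** For $\delta=\sqrt\sigma$ and $\sigma\to0$, the ratio of the two client densities tends uniformly to one, while the error tends to one. Constant weights would have error $O(\delta)$, because their equilibrium is a normalized geometric mean of $p_1$ and $p_2$.

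The cause is that (4) favors the smaller noise prediction. Here this always selects the weaker inward pull, which turns a small oscillation into a steady outward drift.

## 6 Limitation and Discussion

Our results concern a fixed noise level and local scores that are gradients. The upper bounds allow any initial law in $\mathcal P_2$, so an annealing phase may come first. The lower bounds describe equilibria and do not predict the output of a short annealed run. The critical case $\beta=\alpha\gamma$ remains open.

The random output round cannot simply be replaced by the last one. Let $\Sigma=\operatorname{diag}(\varepsilon^2,\dots,\varepsilon^{2K})$ and $p_k=\mathcal N(\varepsilon^ke_k,\Sigma)$, so that $\kappa=e^2-1$. Start from $\mathcal N(0,\Sigma)$, and give all weight to client $k$ for time $\varepsilon^{2k}$, for $k=1,\dots,K$ in turn. As $\eta\to0$ and then $\varepsilon\to0$, the final law in standardized coordinates tends to $\mathcal N(b\mathbf 1,I_K)$, with $b=1-1/e$. By (1), its divergence from the mixture is at least $Kb^2/2-b$, whereas Theorem 4.3 gives $O(\log K)$ for long averages.

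A server that only needs a draw from $p^*$ can avoid the weights by drawing one client and keeping it, as in [6, Section 2.3]. Our results apply whenever scores are recombined during sampling, by design or because participation changes.

## 7 Conclusion

We determined the worst-case effect of the weights in cooperative Langevin sampling. For log-concave clients it is governed by the overlap of their densities, and this protection persists up to a sharp level of nonconvexity. The energy-based weights of DfD can realize the worst-case rate, so exact local training does not remove their bias.

# Appendix

## A Proofs

We write $s=\sqrt{K\kappa}$ and $\Lambda=\log(1+s)$. The gradients $\nabla V_i$ grow at most linearly, so every $q_n$ lies in $\mathcal P_2$. In each upper bound $p^*\in\mathcal P_2$, by log-concavity of the clients or by LSI. Since $p_-\le p^*$, also $\hat p_-\in\mathcal P_2$.

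### A.1 Proof of Lemma 4.1

Let $\mathcal H(\mu)=\int\mu\log\mu$. We use [9, Lemma 5]: if $\mu,\nu\in\mathcal P_2$, $\mathcal H(\nu)<\infty$ and $\mu_\eta=\mu*\mathcal N(0,2\eta I_d)$, then
$$2\eta[\mathcal H(\mu_\eta)-\mathcal H(\nu)]\le W^2(\mu,\nu)-W^2(\mu_\eta,\nu).\tag{A1}$$

Put $X=X_n$ and $V=\sum_ig_{n,i}V_i$. Every realization of the function $V$ has the curvature bounds of Assumption 3.1 and satisfies $-\log p_+\le V\le-\log p_-$. Let $X'=X-\eta\nabla V(X)$, with law $q'$. Enlarge the probability space by $Y\sim\nu$ such that $(X,Y)$ is an optimal coupling. Pointwise,
$$V(X')\le V(X)-\tfrac\eta2\|\nabla V(X)\|^2,$$
$$V(X)\le V(Y)+\langle\nabla V(X),X-Y\rangle+\tfrac\beta2\|X-Y\|^2.$$
Adding these and expanding $\|X'-Y\|^2$ gives
$$2\eta[V(X')-V(Y)]\le(1+\beta\eta)\|X-Y\|^2-\|X'-Y\|^2.$$

Since $Z_n$ is independent of $(X,g_n)$, the upper curvature bound gives $\mathbb EV(X_{n+1})\le\mathbb EV(X')+Ld\eta$. Therefore
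$$2\eta\Big[-\int\log p_+\,dq_{n+1}+\int\log p_-\,d\nu\Big]\le(1+\beta\eta)W^2(q_n,\nu)-W^2(q',\nu)+2Ld\eta^2.$$
Both integrals are finite, since the potentials grow at most quadratically. Adding (A1) with $\mu=q'$ proves the lemma. $\square$

### A.2 Technical Lemmas

**Lemma A.1** (Envelope estimates). *Under Assumption 3.2,*
$$M_+^2\le\int\frac{p_+^2}{p^*}\le(1+s)^2,\qquad\int(p^*)^\alpha p_-^{1-\alpha}\le(1+s)^\alpha,\qquad\log\frac1{M_-}\le2\Lambda.$$

*Proof.* Jensen's inequality under $p_i$ gives $\int p_i^2/p_j\le(1+\kappa)^{1/(\alpha-1)}\le1+\kappa$. By convexity, $\chi^2(p_i\|p^*)\le\kappa$. At each point, $p_\pm$ equals one of the $p_i$, so
$$\int\frac{(p_\pm-p^*)^2}{p^*}\le\sum_i\chi^2(p_i\|p^*)\le s^2.$$
The Cauchy–Schwarz and triangle inequalities give the first claim, and also $1-M_-\le s$.

Let $F(t)=t^\alpha-1-\alpha(t-1)\ge0$ and $I=\int(p^*)^\alpha p_-^{1-\alpha}$. The same pointwise observation and convexity of $F$ give
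$$I-M_--\alpha(1-M_-)=\int p_-F(p^*/p_-)\le\sum_j\int p_jF(p^*/p_j)\le s^2.$$
Thus $I\le1+(\alpha-1)s+s^2\le(1+s)^\alpha$. Finally, Jensen's inequality gives $M_-^{1-\alpha}\le I$, and $\alpha/(\alpha-1)\le2$. $\square$

**Lemma A.2** (Passage to equilibria). *Let $m$ be a positive integrable function. Suppose that, for constants $A$ and $C$, every run of (2) satisfies $\mathrm{KL}(\bar q_T\|m)\le A+C\big(W_0^2/(\eta T)+\eta\big)$. Then every equilibrium $q$ satisfies $\mathrm{KL}(q\|m)\le A$.*

*Proof.* Let $q_0$ be $q$ conditioned on a ball of mass at least $1-\varepsilon$. Run (2) with $g_n=g(X_n)$ and $\eta=S/T$. The drift is locally Lipschitz with linear growth, so the Euler scheme converges in probability to (3), uniformly on $[0,S]$, as $T\to\infty$. Hence $\bar q_T$ converges weakly to the time-averaged law $q^S$ of (3) started from $q_0$.

By invariance of $q$, we have $\mathrm{TV}(q^S,q)\le\varepsilon$. By lower semicontinuity, $\mathrm{KL}(q^S\|m)\le A+\varepsilon$ for large $S$. Let $\varepsilon\to0$ and use lower semicontinuity again. $\square$

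The next estimate is implicit in [12]. We derive it from [13], which needs no Hessian bound on $\log p^*$.

**Lemma A.3** (Partial transport). *Let $p^*$ satisfy LSI($\gamma$), let $q\in\mathcal P_2$ have $h=\mathrm{KL}(q\|p^*)<\infty$, and let $0<\theta<1$. There is a law $\nu$ with*
$$\mathrm{KL}(\nu\|p^*)\le\theta^2h,\qquad\tfrac12W^2(q,\nu)\le(1-\theta)^2h/\gamma.$$

*Proof.* We may assume $h>0$. For bounded continuous $f$, put $Qf(x)=\inf_y[f(y)+\frac12\|x-y\|^2]$. By [13, Theorem 2.1], LSI($\gamma$) implies, for all $t>0$,
$$\frac1{t+\gamma}\log\int e^{(t+\gamma)Qf}p^*\le\frac1t\log\int e^{tf}p^*.\tag{A2}$$

Kantorovich duality reads $\frac12W^2(q,\nu)=\sup_f\Gamma(\nu,f)$, where $\Gamma(\nu,f)=\int Qf\,dq-\int f\,d\nu$. The function $\Gamma$ is affine and weakly continuous in $\nu$, and concave and sup-norm continuous in $f$. The set $\mathcal C=\{\nu:\mathrm{KL}(\nu\|p^*)\le\theta^2h\}$ is convex and weakly compact. By Sion's minimax theorem, it suffices to prove $\inf_{\mathcal C}\Gamma(\cdot,f)\le(1-\theta)^2h/\gamma$ for each $f$.

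Let $\nu_t\propto e^{tf}p^*$ and $h_t=\mathrm{KL}(\nu_t\|p^*)=t\int f\,d\nu_t-\log\int e^{tf}p^*$. By (1) and (A2),
$$\Gamma(\nu_t,f)\le\frac h{t+\gamma}-\frac{h_t}t.$$
If $h_t=\theta^2h$ for some $t$, we conclude by the inequality $\frac1{t+\gamma}\le\frac{\theta^2}t+\frac{(1-\theta)^2}\gamma$. Otherwise, by continuity, every $\nu_t$ lies in $\mathcal C$, and we let $t\to\infty$. $\square$

### A.3 Proof of Theorem 4.2

**Upper bound.** Apply Lemma 4.1 with $\beta=0$ and $\nu=\hat p_-$. Summing over $n$ and using convexity,
$$\mathrm{KL}(\bar q_T\|p_+)\le\log\frac1{M_-}+\frac{W_0^2}{2\eta T}+Ld\eta.\tag{A3}$$
Adding $\log M_+$ gives the first claim. Lemma A.2 gives (5).

**Sharpness.** Fix $0<m<1/2$. Mollify $\frac12\operatorname{dist}(y,\mathbb Z)^2$ and multiply by a constant slightly below one. This gives a smooth 1-periodic $\psi$ with
$$0\le\psi\le1/8,\qquad\max\psi''<1,\qquad\max\psi'>m.$$
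For large $K_0$, the translates $\psi_k=\psi(\cdot-k/K_0)$, $1\le k\le K_0$, satisfy $\min_k\psi_k'<m<\max_k\psi_k'$ everywhere. A partition of unity then gives smooth weights with $\sum_kg_k\psi_k'\equiv m$.

For $h>0$, take the strongly log-concave clients $p_k(x)\propto\varphi(x)\exp(h^2\psi_k(x/h))$ on $\mathbb R$. With weights $g_k(x/h)$ the drift is $-x+hm$, so $q=\mathcal N(hm,1)$ is an equilibrium.

Let $h\to0$. If $u$ is continuous and 1-periodic, the mean of $u(x/h)$ tends to the period average $\bar u$, under both $\varphi$ and $q$. Take $u=\max_k\psi_k$. Expanding the normalizing constants, we get, uniformly in $x$,
$$\log\frac{p_k}\varphi=h^2\big(\psi_k(x/h)-\bar\psi\big)+o(h^2),\qquad\log\frac{\hat p_+}\varphi=h^2\big(u(x/h)-\bar u\big)+o(h^2).$$
Hence $0<\log(1/J)\le h^2/8+o(h^2)$ and $\mathrm{KL}(q\|\hat p_+)=h^2m^2/2+o(h^2)$.

Now take all $n$-fold products of these clients, with product weights, where $n=\lfloor D/\log(1/J)\rfloor$. Both envelopes factorize, and $q^{\otimes n}$ is an equilibrium. The right side of (5) is then at most $D$, and the left side is at least $4m^2D-o(1)$. Let $m\uparrow1/2$. $\square$

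### A.4 Proof of Theorem 4.3

**Part (a).** Inequality (1) with $m=p_+$ and $f=\log(p_+/p^*)$ gives
$$\mathrm{KL}(\bar q_T\|p^*)\le2\,\mathrm{KL}(\bar q_T\|p_+)+\log\int p_+^2/p^*.$$
Insert (A3) and Lemma A.1. The remaining claims follow from Lemma A.2 and Pinsker's inequality.

**Part (b).** Below, $c$ and $C$ are positive absolute constants that may change between lines. Assume first that $\kappa\le\kappa_0$, a small absolute constant with $\kappa_0\le1$.

*The clients.* Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $h>0$, put $A=C_0(1+h^2)$. Let $U(z)=Az^2/2$ for $z\ge0$ and $U(z)=A'z^2/2$ for $z<0$. Under the law proportional to $e^{-U}$, the number $\tau=\Pr(z\ge2\mid z>0)$ does not depend on $A'$, and $\tau\ge ce^{-Ch^2}$. Choose $A'>0$ so that
$$\rho:=\Pr(z>0)=\min\{1/2,\,1/(K\tau)\}.$$
In coordinates $(x,z_2,\dots,z_K)$, set $u_1=0$ and, for $j\ge2$,
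$$p_1\propto e^{-x^2/2-\sum_kU(z_k)},\qquad p_j\propto p_1e^{u_j},\qquad u_j=\tfrac{h^2}4\sin(x/h)\,\zeta(z_j).$$
We have $\partial_x^2V_j\ge3/4$. The derivatives $\partial_x\partial_{z_j}u_j=O(h)$ and $\partial_{z_j}^2u_j=O(h^2)$ vanish outside $0<z_j<1$, and on that interval $U''=A$. So all clients are strongly log-concave for a large absolute $C_0$.

*Dissimilarity.* Put $b=h^2/4$. Then $|u_j|\le b\mathbf 1_{z_j>0}$, and $\int p_1e^{u_j}\in[e^{-b},e^b]$. Hence
$$\chi^2(p_i\|p_j)\le e^{4b}\,\mathbb E_{p_j}(e^{u_i-u_j}-1)^2\le e^{4b}(2be^{2b})^2\cdot2\rho e^{2b}\le\frac{h^4e^{10b}}{2K\tau}.$$
Take an absolute $C_1\ge1$ with $2e^{10b}/\tau\le C_1e^{C_1h^2}$ for all $h$, and define $h$ by
$$C_1h^4e^{C_1h^2}=K\kappa.$$
Then Assumption 3.2 holds and $h^2\asymp\Lambda$.

We also have $K\rho\tau=\min\{K\tau/2,1\}\ge c$. For $h\le1$ this follows from $\tau\ge c$. For $h>1$ it follows from $2/\tau\le K\kappa\le K$.

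*The weights.* Write $[t]_+=\max\{t,0\}$. For $j\ge2$, let $\zeta_j=\zeta(z_j-1)$ and
$$g_j=\frac{[\cos(x/h)]_+\,\zeta_j}{\max\{1,\sum_k\zeta_k\}},\qquad g_1=1-\sum_{j\ge2}g_j.$$
Where $g_j>0$, the function $u_j$ is locally independent of $z$. With $S(z)=\min\{1,\sum_k\zeta_k\}$, equation (3) becomes
$$dx=\big(-x+\tfrac h4[\cos(x/h)]_+^2S(z)\big)dt+\sqrt2\,dB,\qquad dz_j=-U'(z_j)\,dt+\sqrt2\,dB_j.$$
This drift is a bounded perturbation of a strongly dissipative one, so an equilibrium $q$ exists.

Run the process in stationarity on the whole time axis. Variation of constants gives $x_0=G+\xi$, where
$$G=\sqrt2\int_{-\infty}^0e^t\,dB_t\sim\mathcal N(0,1),\qquad\xi=\frac h4\int_{-\infty}^0e^t[\cos(x_t/h)]_+^2S(z_t)\,dt\in[0,h/4].$$
Since $U$ is strongly convex, $z_0$ is a function of the $B_j$. It is thus independent of $G$, and it has density proportional to $\prod_je^{-U(z_j)}$. In particular, $\mathbb ES\ge1-(1-\rho\tau)^{K-1}\ge c$.

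The density of $|G|$ is decreasing, and $\cos\ge1/2$ on the first sixth of each period. So $\Pr(\cos(G/h)\ge1/2)\ge1/6$. On this event $\cos(x_0/h)\ge1/4$. Stationarity now yields
$$\mathbb E_qx=\mathbb E\xi\ge\frac h4\cdot\frac1{16}\cdot\frac16\,\mathbb ES\ge ch.$$

*KL divergence.* Since $\chi^2(p^*\|p_1)\le\kappa$, the Cauchy–Schwarz inequality gives, for $t\ge0$,
$$\mathbb E_{p^*}e^{tx}\le e^{t^2/2}\Big(1+\sqrt{\kappa(e^{t^2}-1)}\Big)\le e^{t^2+t\sqrt\kappa}.$$
Applying (1) and optimizing over $t$, we get $\mathrm{KL}(q\|p^*)\ge\frac14[ch-\sqrt\kappa]_+^2$. As $h\ge c\kappa^{1/4}$, this is at least $c\Lambda$ when $\kappa_0$ is small enough.

*Total variation.* Suppose $K\kappa\le\kappa_0$, so that $h\le1$. For a large absolute $t$,
$$\mathbb E_q\tanh x=\mathbb E[\tanh(G+\xi)-\tanh G]\ge\frac{\mathbb E\xi-\frac h4\Pr(|G|>t)}{\cosh^2(t+1)}\ge ch.$$
On the other hand, $|\mathbb E_{p^*}\tanh x|\le\sqrt\kappa$. For small $\kappa_0$ this gives $\mathrm{TV}(q,p^*)\ge c(K\kappa)^{1/4}$. If $K\kappa>\kappa_0$, use the example for $\kappa_0/K$.

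*Large $\kappa$.* It remains to bound the KL divergence when $\kappa>\kappa_0$. The example for $\kappa_0$ gives at least $c\log(1+\sqrt K)$. Alternatively, let $e^{4m^2}=1+\kappa$, take $p_1=\mathcal N(-m,1)$, and let all other clients be $\mathcal N(m,1)$. Then $\varphi$ is an equilibrium and $\mathrm{KL}(\varphi\|p^*)\ge m^2/2-m$. Since $\Lambda\le\log(1+\sqrt K)+2m^2$, the better of these two examples gives $c\Lambda$. $\square$

### A.5 Proof of Theorem 4.4

**Part (a).** Define the Moreau envelope
$$\Phi_n=\inf_{\nu\in\mathcal P_2}\Big[\mathrm{KL}(\nu\|p_-)+\frac\beta2W^2(q_n,\nu)\Big].$$
Then $\Phi_n\ge\log(1/M_-)$ and $\Phi_0\le\log(1/M_-)+\frac\beta2W_0^2$. Multiply Lemma 4.1 by $\beta/2$, add $\mathrm{KL}(\nu\|p_-)$ to both sides, and take the infimum over $\nu$. This gives
$$\Phi_{n+1}\le(1+\beta\eta)\Phi_n-\beta\eta\,\mathrm{KL}(q_{n+1}\|p_+)+\beta Ld\eta^2.\tag{A4}$$

For $n\ge1$, put $H_n=\mathrm{KL}(q_n\|p^*)$. It is finite by Lemma 4.1 and $p^*\ge w_{\min}p_+$. We compare both $\Phi_n$ and $\mathrm{KL}(q_n\|p_+)$ with $H_n$.

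First, (1) with $f=(\alpha-1)\log(p^*/p_-)$ and Lemma A.1 give
$$\mathrm{KL}(\nu\|p_-)\le\frac\alpha{\alpha-1}\mathrm{KL}(\nu\|p^*)+2\Lambda.$$
By Lemma A.3,
$$\Phi_n\le2\Lambda+H_n\min_{0<\theta<1}\Big[\frac\alpha{\alpha-1}\theta^2+\frac\beta\gamma(1-\theta)^2\Big]=2\Lambda+\vartheta H_n.\tag{A5}$$

Second, the ratio $u=p_+/p^*$ lies in $[1,1/w_{\min}]$, so $u^r\le1+rw_{\min}^{1-r}(u-1)$. Lemma A.1 and Bernoulli's inequality give
$$\log\int u^rp^*\le\log(1+rw_{\min}^{1-r}s)\le rw_{\min}^{1-r}\Lambda.$$
By (1) with $f=r\log u$,
$$\mathrm{KL}(q_n\|p_+)\ge(1-1/r)H_n-w_{\min}^{1-r}\Lambda.\tag{A6}$$

Sum (A4) over $0\le n<T$. Using (A5), the bounds on $\Phi_0$ and $\Phi_T$, Lemma A.1 and $\beta\eta\le1$, we get
$$\begin{aligned}\sum_{n=1}^T\mathrm{KL}(q_n\|p_+)&\le\frac{\Phi_0-\Phi_T}{\beta\eta}+\sum_{n=0}^{T-1}\Phi_n+TLd\eta\\&\le\frac{W_0^2}\eta+2T\Lambda+\vartheta\sum_{n=1}^TH_n+TLd\eta.\end{aligned}$$
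Insert (A6), and note that $1-1/r-\vartheta=1/r$. Convexity gives the bound for $\bar q_T$, and Lemma A.2 gives it for equilibria.

**Part (b).** Rescaling $x$ multiplies $\beta$ and $\gamma$ by the same factor, so we may assume $\gamma<1$ and $\beta>\alpha$.

*One bump.* Since $\frac{\alpha-1}\alpha+\frac1\beta<1$, we can choose $b$ and $v$ with
$$1<v<\frac\alpha{\alpha-1},\qquad1<b<\frac{v\beta}{v+\beta}.$$
Put $P(x)=\frac12[b-\beta(x-1)^2-x^2]$. Then $P(0)<0<P(1)$. Also $P(x)\le(v-1)x^2/2$, because $\min_x[vx^2+\beta(x-1)^2]=v\beta/(v+\beta)$.

Let $F$ be smooth and convex, with $F=0$ on $(-\infty,0]$ and $F'=1$ on $[P(1)/2,\infty)$. The function $\psi=F\circ P$ has compact support in $(0,\infty)$. For some $\rho>1$ it satisfies
$$0\le\psi\le\frac{v-1}2x^2,\qquad1+\psi''\ge-\beta,\qquad x+\psi'(x)=-\beta(x-1)\le0\ \text{ on }[1,\rho^2].$$

*The clients.* For large $R$ and $0\le k\le n$, put $R_k=R\rho^k$ and $\psi_k(x)=R_k^2\psi(x/R_k)$. Choose $K_0$ so that bumps whose indices differ by at least $K_0$ have disjoint supports. Choose $K$ with $1-K_0/K>\gamma$. Let $p_j\propto\varphi e^{-\Psi_j}$, where
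$$\Psi_j=\sum_{k\equiv j\ (\mathrm{mod}\ K_0)}\psi_k\quad(j\le K_0),\qquad\Psi_j=0\quad(j>K_0).$$
Assumption 3.1 holds, and neither $K$ nor $L$ depends on $R$ or $n$.

As $R\to\infty$, the supports move to $+\infty$, so $\int\varphi e^{-\Psi_j}\to1$. Since $(\alpha-1)(v-1)<1$, dominated convergence gives
$$\int p_i^\alpha p_j^{1-\alpha}\le(1+o(1))\int\varphi e^{(\alpha-1)\Psi_j}=1+o(1).$$
Moreover, $1-K_0/K\le p^*/\varphi\le1+o(1)$. These estimates are uniform in $n$.

The law $\varphi$ satisfies LSI(1). By the Holley–Stroock principle [15], a law whose density relative to $\varphi$ lies in $[a_1,a_2]$ satisfies LSI($a_1/a_2$). Fix $R$ so large that Assumption 3.2, LSI($\gamma$) and $p^*\le2\varphi$ all hold.

*The weights.* On $(R_k,\rho^2R_k)$, the client carrying $\psi_k$ has a nonnegative score. These intervals cover $[R_1,R_n]$. A partition of unity gives smooth weights whose drift is nonnegative on $[R_1,R_n]$ and equals $-x$ outside a compact set. The equilibrium density $q$ is proportional to the exponential of a primitive of the drift, so it is nondecreasing on $[R_1,R_n]$.

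The drift equals $-x$ for $x\le0$ and is bounded by $LR_1$ in absolute value on $[0,R_1]$. Hence $\int_{-\infty}^{R_1}q\le Cq(R_1)$, with $C$ independent of $n$. For fixed $y>R_1$, monotonicity gives
$$\int_{-\infty}^yq\le\frac{C+y-R_1}{R_n-R_1}\longrightarrow0\qquad(n\to\infty).$$
Since $p^*\le2\varphi$, taking $y$ and then $n$ large gives $\mathrm{TV}(q,p^*)\ge1-\varepsilon$. $\square$

### A.6 Proof of Theorem 5.1

**The noised clients.** Under $\mu_1$, the clean sample given the noisy sample $x$ has law $\mathcal N(ax,\sigma^2I_d)$. Therefore $\mu_{1,\sigma}=\varphi$ and $\mu_{2,\sigma}\propto\varphi e^\ell$, where
$$e^{\ell(x)}=1+\delta\,\mathbb E\cos\big(\omega\|ax+\sigma Z\|^2+\theta_d\big).$$
Thus $p_1=\mathcal N(0,I_d/\lambda)$ and $p_2\propto p_1e^{\lambda\ell}$. This gives $|\log(p_1/p_2)|\le C\delta$ and $\mathrm{TV}(p_1,p^*)\le C\delta$.

By Gaussian integration by parts, the expectation above has gradient norm at most $1/\sigma$ and Hessian operator norm at most $2/\sigma^2$. Hence
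$$\|\nabla\ell\|\le2\delta/\sigma,\qquad\|\nabla^2\ell\|_{\rm op}\le4\delta/\sigma^2,\tag{A7}$$
which proves the curvature claim.

**The radial limit.** We have the Gaussian integral
$$\mathbb Ee^{\mathrm i\omega\|ax+\sigma Z\|^2}=(1-2\mathrm i\omega\sigma^2)^{-d/2}\exp\Big(\frac{\mathrm i\omega a^2\|x\|^2}{1-2\mathrm i\omega\sigma^2}\Big).$$
Choose $\theta_d$ to cancel its argument at $\|x\|=R$. As $d\to\infty$, its modulus there tends to
$$A=\exp\Big(-\frac{\lambda\sigma^2}{4a^4}-\frac1{2a^2}\Big)\ge e^{-\lambda/9-2/3}.$$
Write $\|x\|=R+u$, and regard $\ell$ as a function $\ell_d(u)$. Since $\omega a^2(2Ru+u^2)\to u/\sigma$, we obtain
$$\ell_d(u)\to\ell_\infty(u)=\log\big(1+\delta A\cos(u/\sigma)\big),$$
locally uniformly and together with first derivatives.

**The weights.** The predictors are $\epsilon_1=\sigma x$ and $\epsilon_2=\sigma(x-\nabla\ell)$. By (4),
$$\log(g_2/g_1)=\lambda\sigma^2\big[(R+u)\ell_d'-(\ell_d')^2/2\big].$$
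As $R\to\infty$, it follows that $g_2\ell_d'\to[\ell_\infty']_+$ pointwise. This convergence is bounded, by (A7).

The drift $-\lambda x+\lambda g_2\nabla\ell$ is radial, hence a gradient. Its equilibrium is
$$q\propto p_1\exp\Big(\lambda\int_0^ug_2\ell_d'\Big).$$
Under $p_1$, the variable $u>-R$ has density proportional to $e^{-F_d(u)}$, where $F_d(0)=F_d'(0)=0$ and $F_d''=\lambda+\lambda R^2/(R+u)^2$. So $F_d\ge\lambda u^2/2$ and $F_d\to\lambda u^2$. By dominated convergence, the laws of $u$ under $p_1$ and under $q$ converge in total variation to, respectively,
$$\mathcal N\Big(0,\frac1{2\lambda}\Big)\qquad\text{and}\qquad q_\infty\propto\exp\Big(-\lambda u^2+\lambda\int_0^u[\ell_\infty']_+\Big).$$

**The shift.** Over each period $2\pi\sigma$, the last integral increases by
$$\Delta=\log\frac{1+\delta A}{1-\delta A}\in[2A\delta,\,3\delta].$$
It therefore stays within $\Delta$ of $mu$, where $m=\Delta/(2\pi\sigma)$. So $q_\infty$ is within a factor $e^{\pm2\lambda\Delta}$ of the density of $\mathcal N(m/2,1/(2\lambda))$, and hence within $C\delta$ of it in total variation.

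The two Gaussians are at total variation distance $\Pr(|G|\le m\sqrt{2\lambda}/4)$, and $m\ge A\delta/(\pi\sigma)$. The triangle inequality, with $\mathrm{TV}(p_1,p^*)\le C\delta$, completes the proof. $\square$
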